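\documentclass[letterpaper, 10 pt, conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\bs}{\boldsymbol}
\newcommand{\J}{\bs{J}}
\newcommand{\h}{\bs{h}}
\newcommand{\x}{\bs{x}}
\newcommand{\sg}{\bs{\sigma}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\gw}{\rho_{\mathrm{GW}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Gain Scheduling Alone Takes the Low-Noise Opto-Electronic Coherent Ising Machine to the Goemans--Williamson Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The opto-electronic oscillator based coherent Ising machine iterates a noisy sine map, with one amplitude per spin, and returns the signs of the amplitudes. Its existing convergence analysis concerns a linearised iteration and a relaxed objective. We determine what the exact iteration can achieve on the binary problem in polynomial time. Consider instances with at most $N$ spins and integer couplings and fields of modulus at most $N$. We construct a single sequence of $\mathrm{poly}(N)$ feedback gains in $[0,4]$ under which the machine attains, in expectation, the Goemans--Williamson ratio $0.878\ldots$, up to $2/N$, on all of them. No spin is added and no measurement influences the schedule. The coupling strength and the noise level are held constant, at prescribed inverse powers of $N$. More generally, up to the symmetries of the Ising problem, polynomial schedules have the same power as randomised polynomial-time algorithms with $O(\log N)$ bits of memory per spin. The polynomials have large degree, so the results describe the capability of the architecture and are not a practical schedule.
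\end{abstract}

\section{Introduction}\label{sec:intro}

Ising machines are physical systems built to find low-energy configurations of
\begin{equation}\label{eq:H}
H(\sg)=\frac12\sg^\top\J\sg+\h^\top\sg,\qquad \sg\in\{\pm1\}^n ,
\end{equation}
a task that contains Max-Cut and many other NP-hard problems\,\cite{review}. Coherent Ising machines (CIMs) represent each spin by an analog optical amplitude. One of the simplest is the opto-electronic oscillator (OEO) based machine of B\"ohm et al.\,\cite{bohm}, which needs only a laser, a modulator, a photodiode and linear electronic feedback.

The usual yardstick for such machines is the algorithm of Goemans and Williamson\,\cite{gw}. On every graph, its expected cut is at least $\gw=0.878\ldots$ times the maximum. Any larger constant is NP-hard to achieve under the Unique Games Conjecture\,\cite{kkmo,moo}, and a recent preprint states this hardness unconditionally\,\cite{hard}. CIMs have long been compared with this algorithm numerically\,\cite{haribara}, but their theory has provided results of other kinds. Statistical physics describes their behaviour on random instances\,\cite{yamamura,zhou}. Landscape results identify the local minima of suitable relaxations with one-flip optima\,\cite{banerjee}. Phase-oscillator machines have been related to rank-two relaxations of Max-Cut\,\cite{erem}. Amplitude correction improves performance in practice, at the price of a second variable for each spin\,\cite{leleu}.

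The closest work is that of Pramanik, Chatterjee and Oza\,\cite{pco}, who asked whether the OEO-based machine is more than a heuristic, and who obtained convergence by letting its parameters depend on the iteration. They replace the transfer function by its linear approximation, fix the gain at $1$, assume a Polyak--\L{}ojasiewicz inequality, and bound the relaxed objective. They leave open the true nonlinearity, general gains, and the return to binary spins. We treat all three, with no assumption on the energy landscape.

Our route is a simulation theorem. Analog Hopfield networks are known to be universal when the program is written into the couplings of a purpose-built network\,\cite{sima}. Globally driven quantum Ising systems are universal with polynomially many additional qubits\,\cite{cesa,werner}. Here the couplings are the input, there are no additional spins, and the whole program has to fit into one scalar sequence that all spins share.

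\section{The OEO-based Coherent Ising Machine}\label{sec:ecim}

As in\,\cite{pco}, we call the machine the ECIM. It starts at $\bs s^{(0)}=\bs0$ and iterates, element-wise,
\begin{align*}
\bs f^{(k)}&=\alpha_k\bs s^{(k)}-\beta(\J\bs s^{(k)}+\h),\\
\bs s^{(k+1)}&=\cos^2\!\Big(\bs f^{(k)}-\frac\pi4\bs1+\bs\zeta^{(k)}\Big)-\frac12\bs1 .
\end{align*}
Here $\alpha_k$ is the gain, $\beta$ is the coupling strength, and the $\bs\zeta^{(k)}\sim\mathcal N(\bs0,\varsigma^2\bs I)$ are independent. After $K$ iterations the output is $\sgn(\bs s^{(K)})$. In the variable $\x=2\bs s\in[-1,1]^n$, the iteration is exactly
\begin{equation}\label{eq:ecim}
\x^{(k+1)}=\sin\!\big(\alpha_k\x^{(k)}-\beta(\J\x^{(k)}+2\h)+2\bs\zeta^{(k)}\big).
\end{equation}
Our constructions vary only $\alpha_k$.

\section{Main Contributions}\label{sec:contri}

We show that, at suitably weak coupling and noise and for polynomially bounded integer data, a gain sequence makes Eq.~\eqref{eq:ecim} execute any randomised polynomial-time algorithm that uses logarithmic memory per spin, up to the symmetries of the problem (Theorem~\ref{thm:sim}). Conversely, no polynomial schedule with at least inverse-polynomial noise can do more (Theorem~\ref{thm:conv}). The Goemans--Williamson algorithm fits into this memory, so the ECIM attains its ratio (Theorem~\ref{thm:gw}). Under standard hardness assumptions, $\gw$ is therefore the best constant that the machine can guarantee (Corollary~\ref{cor}). We know of no earlier published proof that an Ising machine with one scalar per spin and open-loop global control attains this ratio.

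The main step concerns a single spin. Compositions of the maps $x\mapsto\sin(\alpha x)$, $\alpha\in[0,4]$, implement arbitrary look-up tables with polynomial length and inverse-polynomial tolerance to errors (Proposition~\ref{prop:table}). The tolerance is the difficulty, since a long composition can amplify errors exponentially.

\section{Preliminary Remarks and Assumptions}\label{sec:pre}

The following conventions hold throughout.
\begin{enumerate}
\item $N$ is a sufficiently large power of two. An instance has \emph{size at most $N$} if $n\le N$, $\J$ is symmetric with zero diagonal, and all $J_{ij}$ and $h_i$ are integers of modulus at most $N$. Its \emph{components} are those of the graph $\{ij:J_{ij}\ne0\}$.

\item Let $W=\sum_{i<j}|J_{ij}|+\sum_i|h_i|$. The \emph{value} $V(\sg)=(W-H(\sg))/2$ is the total weight of the satisfied terms, and $V^*=\max V\ge W/2$. If all $J_{ij}\ge0$ and $\h=\bs0$, then $V$ is the weight of the cut.

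\item A \emph{gain schedule} specifies, for each $N$, numbers $\beta$ and $\varsigma$ that are fixed negative powers of $N$, and $K=N^{O(1)}$ gains in $[0,4]$ that are multiples of $\beta$. It does not depend on the instance.

\item A \emph{compact algorithm} has a constant exponent $\kappa$ and a transition table for each $N$. On an instance with $m\le N$ spins it uses a control and $m$ initially blank cells, each with at most $N^\kappa$ states. The initial control state encodes $m$. In each of $N^\kappa$ steps the control names indices $i,j$, and reads cell $i$, the numbers $J_{ij}$ and $h_i$, and a fair random bit. The table then updates the control and cell $i$. At the end, $\sigma_i$ is read from cell $i$.

This covers every randomised Turing machine with read-only input, $\mathrm{poly}(N)$ time and $O(m\log N)$ bits of work memory: cut the work tape into $m$ blocks and keep the head positions in the control. In that case the table is computable in polynomial time.

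\item For $\bs\tau\in\{\pm1\}^n$, the \emph{gauge transform} of an instance is $J^\tau_{ij}=\tau_i\tau_jJ_{ij}$, $h^\tau_i=\tau_ih_i$. A configuration $\sg$ has the same value there as $(\tau_i\sigma_i)_i$ has in the original instance. The \emph{symmetrisation} of an algorithm treats the components independently. On each, it applies a uniformly random relabelling and gauge transform, runs the algorithm, and transforms the answer back.
\end{enumerate}

Symmetrisation cannot be avoided. Eq.~\eqref{eq:ecim} evolves components independently and commutes in law with relabellings and gauge transforms, so the ECIM equals its own symmetrisation.

\begin{theorem}\label{thm:gw}
There is a gain schedule, computable in time $\mathrm{poly}(N)$, such that on every instance of size at most $N$,
\begin{equation}
\ex\,V\big(\sgn(\bs s^{(K)})\big)\ge\Big(\gw-\frac2N\Big)V^* .
\end{equation}
\end{theorem}

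\begin{theorem}\label{thm:sim}
For every compact algorithm there is a gain schedule such that, on every instance of size at most $N$, the output of the ECIM is within total variation distance $1/N$ of the output of the symmetrised algorithm. The schedule is computable from the transition table in time $\mathrm{poly}(N)$.
\end{theorem}

\begin{theorem}\label{thm:conv}
Fix $c\ge1$. For each $N$, let the ECIM run for at most $N^c$ iterations with instance-independent parameters $|\alpha_k|,|\beta_k|\le N^c$ and $N^{-c}\le\varsigma_k\le1$. Then there is a compact algorithm whose symmetrisation is within total variation distance $1/N$ of the ECIM on every instance of size at most $N$.
\end{theorem}

\section{Coherent Ising Machine and Look-Up Tables}\label{sec:table}

In this section we study one spin and regard coupling and noise as perturbations. All implied constants are absolute. A \emph{word} is a finite sequence of gains in $[0,4]$. A \emph{$\nu$-orbit} of a word is a sequence
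\[
x_{k+1}=\sin(\alpha_kx_k+e_k),\qquad |e_k|\le\nu,
\]
where the $e_k$ are otherwise arbitrary. If $\bar x_k$ is the unperturbed orbit with the same starting point, then
\begin{equation}\label{eq:short}
|x_\ell-\bar x_\ell|\le4^\ell\nu .
\end{equation}
We shall use Eq.~\eqref{eq:short} only for words of logarithmic length.

\begin{proposition}\label{prop:table}
There is an integer $C_0\ge1$ such that the following holds for all sufficiently small $\gamma>0$. Let $I_1,\dots,I_M\subset[\gamma,1]$ be closed intervals at mutual distances at least $\gamma$, and let $z_1,\dots,z_M\in[-1,1]$. Then there is a word of length at most $\gamma^{-C_0}$, every $\gamma^{C_0}$-orbit of which that starts in $\pm I_j$ ends within $\gamma$ of $\pm z_j$. The word is computable, to any inverse-polynomial accuracy, in time $\mathrm{poly}(1/\gamma)$.
\end{proposition}

Two ideas come from the theory of narrow neural networks: magnifying a smooth activation to obtain linear maps and squares\,\cite{kidger}, and approximating by quantisation and memorisation\,\cite{park}. Those constructions keep the input in one neuron while computing in others. We have a single number, and Lemma~\ref{lem:cond} replaces the missing storage.

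\subsection{Arithmetic near a Reference Amplitude}

Write $x=c(1+y)$, where $c\in[1/\sqrt2,1]$ is a reference amplitude known to the designer. For a phase $\theta\in[\pi/4,3\pi/4]$, the gain $\theta/c<3.4$ changes the reference to $\sin\theta$ and changes $y$ to
\[
g_\theta(y)=\frac{\sin(\theta(1+y))}{\sin\theta}-1 .
\]
We have $g_\theta(0)=0$ and $|g_\theta''|\le8$. The multiplier $g_\theta'(0)=\theta\cot\theta$ takes every value in $[-3\pi/4,\pi/4]$. Let $\theta_0\approx1.166$ be the phase with multiplier $1/2$, and let $c_0=\sin\theta_0\approx0.919$.

\begin{lemma}\label{lem:scale}
There is $r\in(0,1/10]$ with the following property. For every $a\neq0$ and every initial reference, some word of length $O(1+|\log|a||)$ ends at the reference $c_0$ and acts on $y$ by a map $G_a$ with $G_a(0)=0$ and
\[
G_a'(y)/a=1+O(t),\qquad G_a'(y)/a\in[1/2,2],
\]
whenever $t:=(1+|a|)|y|\le r$.
\end{lemma}

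\begin{proof}
Factor $a=\lambda_1\cdots\lambda_\ell$ with $\lambda_\ell=1/2$ and the other factors in $[-2,-1/2]$. All but at most two of the latter can be taken equal to $-2$ if $|a|\ge1$, and to $-1/2$ otherwise. Use the phases with these multipliers. The partial products $p_k$ satisfy $\sum_k|p_k|=O(1+|a|)$. Each step obeys $|g(y)|\le|\lambda y|(1+8|y|)$. For small $r$, induction therefore gives $|y_k|\le2|p_ky|$ along the orbit, so $\sum_k|y_k|=O(t)$. Each step also obeys $g'(y)=\lambda(1+O(|y|))$, and the chain rule completes the proof.
\end{proof}

Given a large $P$, put $\epsilon=P^{-20}$ and define the \emph{register} $w$ by
\[
x=c_0(1+\epsilon w).
\]
An \emph{instruction} is a map $w\mapsto w+a$ with $|a|\le P$, or one of the maps $w\mapsto aw$ and $w\mapsto w+aw^2$ with $1/P\le|a|\le P$.

\begin{lemma}\label{lem:instr}
For an absolute constant $C_1$, every instruction has a word of length $O(\log P)$ whose $P^{-C_1}$-orbits execute it on $|w|\le P$ with error at most $1/P$ in the register.
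\end{lemma}

\begin{proof}
We first build three operations without perturbation. Each has register error $O(U^4\epsilon)=O(P^{-4})$ on $|w|\le U:=P^4$.

Multiplication by $a$ is performed by $G_a$. For translation by $a$, multiply the first gain of the word for $G_1$ by $1+\epsilon a$. This replaces $y$ by $y+\epsilon a+\epsilon ay$ before $G_1$ acts. For squaring, use the phase $\pi/2$, which gives
\[
g_{\pi/2}(\epsilon w)=-\frac{\pi^2}{8}\epsilon^2w^2\big(1+O(\epsilon^2w^2)\big),
\]
and follow it by $G_a$ with $a=-8/(\pi^2\epsilon)$. In all three cases Lemma~\ref{lem:scale} applies with $t=O(U^2\epsilon)$.

Now $w+aw^2=a(w+\frac1{2a})^2-\frac1{4a}$ is a composition of four such operations. For $|w|\le P$ the intermediate values are below $U$, and errors are amplified by $O(P^2)$. Thus every instruction has unperturbed error $O(P^{-2})$. By Eq.~\eqref{eq:short}, a perturbation $\nu$ adds at most $4^{O(\log P)}\nu/(c_0\epsilon)$.
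\end{proof}

\subsection{A Conditional Assignment}

We next implement ``if $w>0$ then $w\leftarrow q$''. Under the flow $\dot w=w^2$, positive values escape in finite time. Negative values are compressed only polynomially, so the reverse flow can recover them. We catch the escaping values at a distant stable point and fold that point back before reversing.

\begin{lemma}\label{lem:cond}
Let $\eta$ be a sufficiently small power of two, let $P=\eta^{-84}$, and let $q\in[-1,0]$. There is a sequence of $O(\eta^{-64})$ instructions with the following property, even if each is executed with an error of $1/P$. A starting value $w_0\in[-1,0]$ ends within $\eta^3$ of $w_0$, and a starting value $w_0\in[\eta,1]$ ends within $\eta^3$ of $q$. In both cases the register stays in $[-P,P]$.
\end{lemma}

\begin{proof}
Set $T=5/\eta$, $R=\eta^{-7}$, $b=R^{-5}$ and $\Delta=2b^2R=2R^{-9}$. Then $P=R^{12}$ and $T/\Delta$ is an integer.

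\emph{Forward flow.} Put $a=b+\Delta$. Apply $w\mapsto w+aw^2$ followed by $w\mapsto w-bw^2$, and repeat this pair $T/\Delta$ times. For $|w|\le2R$, the pair maps $w$ to
\[
w+\Delta w^2-2abw^3-a^2bw^4=w+\Delta\big(v(w)+O(R^{-2})\big),
\]
where $v(w)=w^2(1-w/R)$. The execution errors fit in the same remainder. Assign the time $\Delta$ to each pair and interpolate linearly. Within one such interval $v$ changes by $O(\Delta R^3)$. Hence $|\dot w-v(w)|\le1/R$ almost everywhere, as long as $|w|\le2R$.

Suppose $w_0\in[-1,0]$. The solution $u(t)=w_0/(1-tw_0)$ of $\dot u=u^2$ stays in $[-1,0]$. While $D:=|w-u|\le1/T$, we have $w+u\le1/T$ and $|w|\le2$, so
\[
\dot D\le D/T+9/R .
\]
Gr\"onwall's inequality gives $D=O(T/R)$. This is below $1/T$, so the bound holds on all of $[0,T]$.

Suppose $w_0\in[\eta,1]$. On $[\eta,R/2]$ we have $\dot w\ge w^2/4$, so $w$ reaches $R/2$ before the time $4/\eta$. From then on it stays in $[R/2,3R/2]$, where
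\[
\frac{d}{dt}|w-R|\le-\frac R4|w-R|+\frac1R .
\]
Therefore $|w(T)-R|\le1/R$.

\emph{Fold.} Let $q'=q/(1-Tq)\in[-1,0]$ and apply
\[
w\mapsto w-\frac{R-q'}{R^2}\,w^2 .
\]
This sends $R$ to $q'$, has bounded slope near $R$, and moves points of $[-2,2]$ by $O(1/R)$. The register is now within $O(T/R)$ of $p/(1-Tp)$, where $p=w_0$ in the first case and $p=q$ in the second.

\emph{Reverse flow.} Apply $w\mapsto w-\Delta w^2$ a total of $T/\Delta$ times, restarting the clock. The interpolation satisfies $|\dot w+w^2|\le1/R$ while $|w|\le2$. Compare it with $u(t)=p/(1-(T-t)p)$, which solves $\dot u=-u^2$, ends at $p$, and has $\int_0^T|u|\,dt\le\log(1+T)$. While $D=|w-u|\le1/T$,
\[
\dot D\le(2|u|+1/T)D+1/R .
\]
Hence $D\le e(1+T)^2\,O(T/R)=O(\eta^4)$. This is below both $1/T$ and $\eta^3$, which proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:table}}

The sine is odd, so it suffices to treat positive starting points. Number the intervals from left to right.

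\emph{Loading the register.} Let $\bar\alpha=\theta_0/c_0\approx1.268$. The map $x\mapsto\sin(\bar\alpha x)$ is an increasing concave self-map of $[0,1]$ with slope at least $1/3$. Its fixed point $0$ is repelling, and $c_0$ attracts $(0,1]$. After $\ell_0=O(\log(1/\gamma))$ steps, all of $[\gamma,1]$ therefore lies in $|y|\le r/2$ for the reference $c_0$.

Let $\eta$ be the largest power of two with $8\eta\le3^{-\ell_0}\gamma$. This fixes $P=\eta^{-84}$ and $\epsilon=P^{-20}$. Now apply $G_\epsilon$. By Lemma~\ref{lem:scale}, the $I_j$ are carried to register intervals
\[
I_1'<\dots<I_M'\quad\text{in }[-1/10,1/10],
\]
with gaps at least $4\eta$. Note that $M\le1/\gamma\le1/\eta$.

\emph{Unloading the register.} Apply $G_{1/\epsilon}$ and then the gain $\pi/c_0<3.5$, which produces $x=-\sin(\pi y)$. By Lemma~\ref{lem:scale}, the image of $|w|\le r/4$ contains a fixed neighbourhood of $0$. A bounded number of steps with gain $2$ expands this neighbourhood onto $[-1,1]$. The resulting map from $w$ to $x$ is $O(1)$-Lipschitz on $|w|\le r/2$. Choose a preimage $w_j\in[-r/4,r/4]$ of each $z_j$.

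\emph{The table.} Between loading and unloading, make one pass for each $j=M,M-1,\dots,1$. With $p_j=\min I_j'-2\eta$, the pass translates by $-p_j$, applies Lemma~\ref{lem:cond} with $q=w_j-\frac12-p_j\in[-1,0]$, and translates by $p_j$.

Up to an error of $2\eta^3$, this pass sends every value within $\eta$ of $I_j'$ to $w_j-\frac12$. Up to the same error, it fixes every value within $\eta$ of an interval $I_i'$ with $i<j$, or of a point $w_i-\frac12$ with $i>j$. The total error of all passes is at most $2\eta^2$, so these descriptions apply throughout. Finish by translating by $\frac12$.

The loading and unloading words have length $O(\log(1/\gamma))$. For a large $C_0$, Eq.~\eqref{eq:short} shows that perturbations of size $\gamma^{C_0}$ change the loaded register, and the unloaded amplitude, by at most $\eta^2$. We may also assume $\gamma^{C_0}\le P^{-C_1}$, so Lemma~\ref{lem:instr} covers every instruction. An orbit from $I_j$ thus ends within $O(\eta^2)\le\gamma$ of $z_j$, after $\gamma^{-O(1)}$ steps. All phases, endpoints and preimages are obtained by evaluating words of logarithmic length and by bisection, which takes polynomial time. \qed

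\section{Role of Coupling and Noise}\label{sec:noise}

Tables require coupling and noise to be negligible, whereas communication and random choices require them to be visible. The gain alone can switch between these regimes. One iteration with a very small gain attenuates the stored amplitudes but not the coupling or the noise. After re-amplification, the old state, the local field and a Gaussian sample occupy separate digits of the amplitude.

A \emph{protocol of size $N$} has at most $N$ rounds. Each spin has a state $a_i\in\{1,\dots,N\}$, initially $1$. In round $t$ it shows a flag $\chi_t(a_i)\in\{0,1\}$ and updates
\begin{equation}\label{eq:protocol}
a_i\leftarrow F_t\Big(a_i,\;h_i,\;\sum_jJ_{ij}\chi_t(a_j),\;\xi_{i,t}\Big),
\end{equation}
where the $\xi_{i,t}$ are independent fair signs. Its output is a sign $o(a_i)$ determined by its final state. The functions $\chi_t$, $F_t$ and $o$ are arbitrary, and common to all spins.

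\begin{proposition}\label{prop:protocol}
For any protocols of size $N$ there is a gain schedule, computable from them in polynomial time, with the following property. On every instance of size at most $N$, with probability at least $1-1/N$, the ECIM outputs $(\tau_i\,o(a_i))_i$. Here the protocol runs on $(\J^\tau,\h^\tau)$, and $\bs\tau$ is a random gauge independent of the signs $\xi_{i,t}$.
\end{proposition}

\begin{proof}
Take
\[
\gamma=N^{-34},\qquad\beta=N^{-3}\gamma^{C_0},\qquad\varsigma=N^{-9}\beta .
\]
We work on the event that every noise coordinate has modulus at most $N\varsigma$. It fails with probability at most $2NKe^{-N^2/2}$. On this event, the coupling, the field, the noise and the rounding of a gain to a multiple of $\beta$ together perturb a step by at most $\beta N^3=\gamma^{C_0}$. Proposition~\ref{prop:table} therefore applies to all spins simultaneously.

At the start of round $t$ we maintain
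\begin{equation}\label{eq:code}
|x_i-\tau_iu_iN^{-7}|\le\gamma,\qquad u_i=a_i+N^4\chi_t(a_i).
\end{equation}
Each round consists of an exchange followed by a table.

\emph{Exchange.} Put $\mu_k=2^k\beta N^9$, and let $\ell$ be the integer with $\mu_\ell=N^{-12}$. Use the gain $\mu_0$ in step $0$ and the gain $2$ in steps $1,\dots,\ell$. Write the state after step $k$ as $\mu_k\bs z_k$, and the noise in that step as $\bs\zeta_k$. Eq.~\eqref{eq:ecim} gives, coordinate-wise,
\begin{align*}
\bs z_0&=\x-N^{-9}\J\x+\frac{2\bs\zeta_0-2\beta\h}{\mu_0}+O(\mu_0^2),\\
\bs z_k&=\bs z_{k-1}-\frac\beta2\J\bs z_{k-1}+\frac{2\bs\zeta_k-2\beta\h}{\mu_k}+O(\mu_k^2).
\end{align*}
Here we used $\sin(\mu z)=\mu(z+O(\mu^2))$ for $|z|\le1$. This condition holds inductively because $|x_i|=O(N^{-3})$ and the increments sum to $O(N^{-8})$. Summing over $k$, with $\beta\le N^{-37}$ and $2^{-\ell}=\beta N^{21}$, we obtain
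\begin{equation}\label{eq:exchange}
\bs z_\ell=\x-N^{-9}(\J\x+4\h)+\bs g+O(N^{-24}),
\end{equation}
where $\bs g=\sum_k2\bs\zeta_k/\mu_k$.

The $g_i$ are independent centred Gaussians with standard deviation at least $2N^{-18}$, and different exchanges use independent noise. On our event $|g_i|\le4N^{-17}$. We further require $|g_i|\ge2N^{-22}$ for every spin in each of the at most $N+1$ exchanges. This fails with probability at most $2N^{-2}$.

\emph{Table.} Let $\xi_{i,t}=\tau_i\sgn(g_i)$, and define the integer
\[
S_i=4N^7h_i^\tau+N^4\sum_jJ^\tau_{ij}\chi_t(a_j)+\sum_jJ^\tau_{ij}a_j .
\]
By equations \eqref{eq:code} and \eqref{eq:exchange}, the new value of $\tau_ix_i$ lies in $I(u_i,S_i,\xi_{i,t})$, where
\[
I(u,S,\xi)=N^{-12}\Big(\frac{uN^9-S}{N^{16}}+\xi\,[N^{-22},5N^{-17}]\Big).
\]
For integers $1\le u\le2N^4$ and $|S|\le5N^8$, and $\xi=\pm1$, these intervals lie in $[\gamma,1]$ at mutual distances at least $\gamma$.

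The number $u_i$ determines $a_i$. The number $S_i$ determines $h_i^\tau$ and the sum over the flags, because its second and third terms have modulus at most $N^6$ and $N^3$. Thus the interval determines all arguments of $F_t$ in Eq.~\eqref{eq:protocol}. Proposition~\ref{prop:table} sends it to the code of the next state, which restores Eq.~\eqref{eq:code}. In the last round we use the target $o(a_i)$ instead.

\emph{Start.} Perform one exchange from $\x=\bs0$. Set $\tau_i=-\sgn(h_i)$ if $h_i\ne0$, and $\tau_i=\sgn(g_i)$ otherwise. By Eq.~\eqref{eq:exchange}, $\tau_ix_i\in[\gamma,1]$ afterwards. A table with this single interval establishes Eq.~\eqref{eq:code}.

Both $\bs\tau$ and the $\xi_{i,t}$ are defined directly from the noise, whether or not the good events occur. The $\xi_{i,t}$ are independent fair signs, independent of $\bs\tau$. Since $K=N^{O(1)}$, the total failure probability is below $1/N$.
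\end{proof}

\section{Computational Power of the Machine}\label{sec:power}

\subsection{From Algorithms to Schedules}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
We turn the algorithm into a protocol, using the familiar fact that distinct names let a message-passing network coordinate (see, e.g.,\,\cite{loukas}). First modify the algorithm so that it stores a random sign in every cell, works in that gauge, and undoes the gauge at the end. Its product with the independent gauge of Proposition~\ref{prop:protocol} is then uniform. The protocol has four ingredients.

\begin{enumerate}
\item \emph{Names.} Each spin collects $4\log_2N$ random bits as its name. The names are distinct except with probability at most $N^{-2}$.

\item \emph{Logical OR.} Suppose every spin holds a bit. Sweep through all $N^4$ names, one per round. The spin with the current name raises its flag if its bit is $1$, and any spin that sees a non-zero sum sets its bit to $1$. At most one flag is raised, so nothing cancels. After $N$ sweeps every spin holds the OR of its component.

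\item \emph{Labels.} For each name in turn, an OR tells the spins whether it occurs in their component. By counting, each spin learns the size $m$ of its component and its own rank in it. Given distinct names, the ranks are independent uniform labellings of the components.

\item \emph{Steps.} The spin of rank $i$ stores cell $i$, and all spins of a component store a copy of its control. When the control names $(i,j)$, spin $j$ raises its flag. Spin $i$ then sees $J_{ij}$, $h_i$ and a fresh random bit, and performs the transition. It announces the new control state by $O(\log N)$ ORs.
\end{enumerate}

Each spin stores $O(\log N)$ bits and there are $N^{O(1)}$ rounds. This is a protocol of size $N'$, where $N'\ge N^2$ is a fixed power of $N$. Proposition~\ref{prop:protocol}, applied with $N'$, gives the theorem with error $N^{-2}+1/N'\le1/N$.
\end{proof}

\subsection{From Schedules to Algorithms}

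The converse is a quantitative form of the principle that noise limits analog memory\,\cite{maass}.

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Consider one component, and let $\bs\phi^{(k)}$ be the argument of the sine in Eq.~\eqref{eq:ecim}. Given the past, it is Gaussian with covariance $4\varsigma_k^2\bs I$, and its mean is a function of $\bs\phi^{(k-1)}$. Define a second chain in which this mean is computed after rounding $\bs\phi^{(k-1)}$, its sine, and the parameters to multiples of $\delta$. From the same state, the two means differ by $N^{O(c)}\delta$ in norm. Since $\varsigma_k\ge N^{-c}$, the transition laws, and hence the laws of the whole paths, differ by $N^{O(c)}\delta$ in total variation. Rounding the last $\bs\phi$ changes the output only if a coordinate is within $\delta$ of $\pi\mathbb Z$. This also has probability $N^{O(c)}\delta$.

Take $\delta$ to be a sufficiently small negative power of $N$. A compact algorithm keeps the old and new rounded phases in its cells, and accumulates each mean in its control. It samples each rounded Gaussian, to any inverse-polynomial accuracy, from $O(\log N)$ random bits. The parameters, the sine and the Gaussian quantiles are part of its table. We can thus make the error at most $N^{-2}$ on each component. The ECIM equals its own symmetrisation and there are at most $N$ components, so the claim follows.
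\end{proof}

\section{Approximation Analysis}\label{sec:gw}

Shinde et al.\,\cite{shinde} showed that the Goemans--Williamson guarantee needs only $O(n)$ numbers of working memory, if one stores a Gaussian sample in place of the matrix. We need a bound in bits, so we give a short version based on the standard dual barrier\,\cite{benson}.

\begin{lemma}\label{lem:gw}
There is a compact algorithm, with tables computable in polynomial time, whose output satisfies $\ex V\ge(\gw-1/N)V^*$ on every instance of size at most $N$.
\end{lemma}

\begin{proof}
We may assume $W\ge1$, so that $V^*\ge1/2$. Border $\J$ by $\h$ to obtain a symmetric matrix $\bs A$ of order $d\le N+1$ with zero diagonal and $\|\bs A\|\le N^2$. The extra spin exists only in the algorithm's memory, and we multiply the answer by it at the end. Then $V(\sg)=W/2-\sg^\top\bs A\sg/4$.

Put $\delta=N^{-6}$. For $\bs y$ with $\bs Z=\bs A+\operatorname{diag}(\bs y)\succ0$, let
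\[
\bs X=\delta\bs Z^{-1},\qquad\Psi=\tr\bs Z-\delta\log\det\bs Z\ge\tfrac12\tr\bs Z .
\]
Start from $y_i=2N^2$, where $\Psi\le4N^3$. Repeatedly estimate all $X_{ii}$ to accuracy $\delta$. If an estimate exceeds $1+2\delta$, raise one such $y_i$ by $\delta^3$. Otherwise, if an estimate is below $1-2\delta$, lower one such $y_i$ by $\delta^3$. Otherwise stop.

\emph{Termination.} We lower a coordinate only when $\tr\bs X\le2d$, and then $\bs Z\succeq\frac{\delta}{2d}\bs I$. Hence $\bs Z\succeq\frac{\delta}{4d}\bs I$ and $X_{ii}\le4d$ always hold. A move by $t=\pm\delta^3$ changes $\Psi$ by
\begin{align*}
t-\delta\log\Big(1+\frac{tX_{ii}}\delta\Big)&\le t(1-X_{ii})+\frac{t^2X_{ii}^2}{\delta}\\
&\le-\delta^4+16d^2\delta^5\le-\delta^4/2 .
\end{align*}
So there are polynomially many moves, $\sum_iy_i=\tr\bs Z\le8N^3$ throughout, and at the end $|X_{ii}-1|\le3\delta$ for all $i$.

\emph{Quality.} Since $\bs Z\succ0$, we have $y_i>0$ and $\sg^\top\bs A\sg\ge-\sum_iy_i$ for every $\sg$. Therefore
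\begin{equation}\label{eq:dual}
\tr(\bs A\bs X)=\delta d-\sum_iy_iX_{ii}\le\min_{\sg}\sg^\top\bs A\sg+O(N^{-3}).
\end{equation}

\emph{Sampling.} Let $\omega=\delta/(8N^3)$ and $\bs B=\bs I-\omega\bs Z$, so that $0\preceq\bs B\preceq(1-\frac{\omega\delta}{4d})\bs I$. Starting from $\bs v=\bs0$, iterate $\bs v\leftarrow\bs B\bs v+\bs g$ with fresh standard Gaussian vectors $\bs g$. After $\ell$ steps, the covariance of $\bs v$ is $(2\omega\delta)^{-1}$ times
\[
\bs X(\bs I-\bs B^{2\ell})(\bs I-\omega\bs Z/2)^{-1}.
\]
For a polynomial $\ell$, this matrix lies between $(1-\delta)\bs X$ and $(1+\delta)\bs X$. So the correlation matrix $\widehat{\bs X}$ of $\bs v$ differs from $\bs X$ by $O(\delta)$ in each entry. The signs of $v_i$ and $v_j$ differ with probability $\arccos(\widehat X_{ij})/\pi$, and $\arccos(z)/\pi\ge\gw(1-z)/2$ on $[-1,1]$\,\cite{gw}. Apply this with $z=\sgn(A_{ij})\widehat X_{ij}$ and use Eq.~\eqref{eq:dual}:
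\begin{align*}
\ex V(\sgn\bs v)&\ge\gw\Big(\frac W2-\frac14\tr(\bs A\widehat{\bs X})\Big)\\
&\ge\gw V^*-O(N^{-3}).
\end{align*}

\emph{Memory and precision.} Since $\bs Z^{-1}=\omega\sum_{k\ge0}\bs B^k$, polynomially many steps of $\bs v\leftarrow\bs B\bs v+\bs e_i$, with $\bs e_i$ the $i$th unit vector, give the required estimate of $X_{ii}$. In both iterations rounding errors only add up, because $\|\bs B\|\le1$. Thus $O(\log N)$ bits per number give any prescribed inverse-polynomial accuracy. Each Gaussian is replaced by the quantile selected by $O(\log N)$ random bits, which matches it to such accuracy outside an event of arbitrarily small inverse-polynomial probability. Every exact $v_i$ has variance at least $1$, so all signs can be made correct with probability $1-N^{-3}$. We store a bounded number of vectors and counters, and the total loss is below $V^*/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gw}]
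The value is additive over components and is preserved by relabellings and gauge transforms. The guarantee of Lemma~\ref{lem:gw} therefore holds for the symmetrised algorithm. Apply Theorem~\ref{thm:sim}. Since $0\le V\le V^*$, the error in total variation costs at most $V^*/N$.
\end{proof}

\begin{corollary}\label{cor}
Assume that $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and that approximating Max-Cut within any constant above $\gw$ is NP-hard (see\,\cite{kkmo,moo,hard}). Then the supremum of the constant ratios that the ECIM can guarantee in expectation for Max-Cut, over the schedules allowed in Theorem~\ref{thm:conv}, equals $\gw$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:gw} gives every constant below $\gw$. A larger constant would, by Theorem~\ref{thm:conv} and independent repetition, give randomised circuits of polynomial size that exceed $\gw$ by a constant with overwhelming probability. Fixing their random bits contradicts the assumptions.
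\end{proof}

\section{Conclusion and Outlook}\label{sec:conclusion}

With its true transfer function, constant coupling, constant noise and sign read-out, the ECIM admits a polynomial gain schedule that attains the Goemans--Williamson ratio, up to $2/N$, on all integer instances of size at most $N$. Its polynomial-time power is that of symmetrised algorithms with logarithmic memory per spin.

Our schedules are far from the monotone ramps used in experiments. They need inverse-polynomial coupling, noise and gain resolution, with large exponents that we have not optimised. We do not know whether the ratio can be reached at a noise level independent of $N$. The proof also drives the modulator through the turning point of its transfer curve. Proposition~\ref{prop:table} is false for increasing transfer functions, which preserve the order of amplitudes, so machines with monotone saturation would need a different argument.

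\end{document}
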